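# Constrained Reusable Output in a Preference-based Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parent has recently linked preference-based deontic logic to constrained input/output (I/O) logic, for the output operation that reads norms as material implications. This paper treats reusable output, $out_3$ and $out_3^+$, where that reading is unavailable. The setting is that of finite codes and full meet output, with the input as constraint. A semantics is introduced which ranks sets of worlds, makes no reference to norms, and imposes a single condition on its preorder. Over any finite vocabulary, its models yield exactly the sets of conditional obligations that codes yield, provided codes may use further letters. A complete calculus is given. It adds one rule to the cumulative system CL (adapted, for $out_3$, to the absence of reflexivity), and that rule generalizes the fallacy of the prohibited exception. The logic is not finitely axiomatizable over CL, and its validity problem is PSPACE-complete.

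## 1 Introduction

A conditional obligation can be evaluated against a ranking of possibilities, or it can be detached from a code of explicit norms. The first method goes back to Hansson (1969) and is close to the KLM theory of nonmonotonic inference (Kraus, Lehmann, and Magidor 1990). The second is represented by constrained I/O logic (Makinson and van der Torre 2001). Horty (2014) has asked how far the two can be brought together.

Parent (2026) opens a model-theoretic approach to this question. He embeds the Hanssonian fragment of a preference-based system into constrained I/O logic, and he lists the extension to other norm-based formalisms as future work. His embedding uses the operation $out_4^+$, which treats a norm $(a,x)$ as the unconditional requirement $a\to x$. Unconditional requirements are known to behave preferentially (Freund 1998; Hansen 2005).

The distinctive feature of I/O logic, however, is that a norm must be triggered before it has any effect. Reusable output, $out_3$, and its throughput version, $out_3^+$, keep this feature while allowing norms to be chained. To my knowledge, their constrained versions have had neither an exact preference-based semantics nor a complete set of laws. This paper supplies both. Codes are finite, the input serves as the constraint, and the final output is the full meet.

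1. **Representation.** Over a finite vocabulary, the sets of obligations generated by codes are exactly those generated by certain preorders on *sets* of worlds (Th. 1). The representing code may use additional letters.
2. **Completeness.** The laws are those of the KLM system CL, adapted in the case of $out_3$, together with one further rule (Cor. 1). This rule generalizes an inference that Horty holds against preference-based semantics.
3. **No finite basis.** No finite list of KLM-style postulates can replace that rule (Th. 2).
4. **Complexity.** Validity over all codes is PSPACE-complete, although obligations are not nested (Th. 3).

The main difficulty is to build a code with prescribed output. A maximal consistent subcode may give up a triggered norm in order to keep untriggered ones, so a norm meant for one input interferes with other inputs. The construction in Appendix B controls this interference.

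## 2 Preliminaries

### 2.1 Constrained Reusable Output

Lowercase letters stand for Boolean formulas over an infinite supply of propositional letters, and $\models$ is classical consequence. A *norm* is a pair $(b,y)$, with body $b$ and head $y$. A *code* is a finite set of norms.

For a code $H$, $out_3(H,a)$ is the least classically closed set $T$ that contains $y$ whenever $(b,y)\in H$ and $T\cup\{a\}\models b$. The set $out_3^+(H,a)$ is the classical closure of $out_3(H,a)\cup\{a\}$ (Makinson and van der Torre 2000). Below, $out$ is either operation, and the two cases are treated together.

The maxfamily $\mathit{maxf}(N,a)$ consists of the $\subseteq$-maximal $H\subseteq N$ such that $out(H,a)$ is consistent with $a$. It is the same for both operations.

**Definition 1 (Full meet obligation).** $N$ satisfies $\bigcirc(x/a)$ iff $x\in out(H,a)$ for all $H\in\mathit{maxf}(N,a)$. A Boolean combination of obligations is *valid* if every code satisfies it.

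Thus $\bigcirc(x/a)$ describes what a code delivers. It does not say that $(a,x)$ belongs to the code. It holds vacuously when $a$ is inconsistent.

### 2.2 Ranking States

**Example 1 (Reasoning by cases).** Let $N=\{(a,x),(b,x)\}$, for distinct letters $a,b,x$. Then $N$ satisfies $\bigcirc(x/a)$ and $\bigcirc(x/b)$. It does not satisfy $\bigcirc(x/a\vee b)$, since $a\vee b$ triggers neither norm.

Hansson's truth-conditions cannot match this, whatever the ordering, because a best $a\vee b$-world is a best $a$-world or a best $b$-world. Triggering depends on a body of information. The objects to be ranked will therefore be sets of worlds, as in the cumulative models of Kraus, Lehmann, and Magidor (1990). The question is which rankings correspond to codes.

## 3 Framework

Fix a finite vocabulary $\mathit{At}$, and let $W$ be the set of its valuations. Equivalent formulas over $\mathit{At}$ are identified. Such a formula may then be regarded as a subset of $W$, in which case a capital letter is often used.

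### 3.1 Models

**Definition 2 (Model).** A *model* consists of the following.

- A finite set $\Omega$ of worlds, each carrying a valuation in $W$. Every valuation occurs (repleteness). A *state* is a non-empty subset of $\Omega$.
- A reflexive and transitive relation $\succeq$ on states, read as "at least as good as".
- A $\subseteq$-monotone map $o$ from states to states, with $S\subseteq o(S)$.

For all states $Q,R,S$ it is required that
$$Q\succeq R\ \text{ and }\ R\subseteq o(S)\quad\text{imply}\quad S\cup Q\succeq S.\tag{$\star$}$$
A model is *plain* if $o$ is the identity.

Plain models correspond to $out_3^+$. In them, $(\star)$ says that a state is not made worse by adding something at least as good as one of its parts. The map $o$ is needed for $out_3$ only. It gives the worlds that are acceptable from the standpoint of $S$, including those that the facts have ruled out.

Write $\Vert a\Vert$ for the set of $a$-worlds, and $\max(a)$ for the set of $\succeq$-maximal states among those included in $\Vert a\Vert$.

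**Definition 3 (Truth-conditions).** A model satisfies $\bigcirc(x/a)$ iff $o(S)\subseteq\Vert x\Vert$ for all $S\in\max(a)$.

### 3.2 Calculus

Let $\Gamma$ be a set of obligations over $\mathit{At}$. The calculus derives sequents $\Delta\vdash\bigcirc(x/a)$, where $\Delta$ is a set of pairs of formulas, called *hypotheses*. A hypothesis is an obligation whose antecedent may be strengthened freely.

**Definition 4 (Rules).** The calculus for $out_3$ has the following rules. Where $\Delta$ is not shown, it is the same in premises and conclusion.

- **(Ax)** Infer $\bigcirc(\top/a)$, and any member of $\Gamma$.
- **(Hyp)** Infer $\Delta\vdash\bigcirc(y/a)$ if $(c,y)\in\Delta$ and $a\models c$.
- **(And)** From $\bigcirc(x/a)$ and $\bigcirc(y/a)$ infer $\bigcirc(z/a)$, if $x\wedge y\models z$.
- **(Can)** From $\bigcirc(\neg a/a)$ infer $\bigcirc(\bot/a)$.
- **(Loop)** From $\bigcirc(a_i\to a_{i+1}/a_i)$ for $0\le i\le n$, where $a_{n+1}=a_0$, together with $\bigcirc(x/a_0)$, infer $\bigcirc(x/a_n)$.
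- **(PE)** Let $a_1\wedge x,\dots,a_n\wedge x$ be equivalent, and put
$$\Delta'=\{(a_1,x),\dots,(a_n,x)\}\cup\{(c,y)\in\Delta: a_1\wedge x\models c\}.$$
From $\Delta\vdash\bigcirc(x/a_i)$ for all $i$, together with $\Delta'\vdash\bigcirc(\bot/b)$, infer $\Delta\vdash\bigcirc(\neg b/a_1)$.

The calculus for $out_3^+$ also has **(Id)**: infer $\bigcirc(a/a)$.

An obligation is *derivable from* $\Gamma$ if it is derivable with $\Delta=\emptyset$. A formula $a$ is *dead under* $\Delta$ if $\Delta\vdash\bigcirc(\bot/a)$, and *live* otherwise. The set $\Gamma$ is *coherent* if every consistent formula is live under $\emptyset$.

With (Id), and without (Hyp) and (PE), this is a presentation of CL. Cut and cautious monotony are the cases of (Loop) for the cycle formed by $a$ and $a\wedge b$.

The name (PE) stands for "prohibited exception". For $n=1$ the rule says: if free strengthening of $\bigcirc(x/a)$ would make the context $b$ absurd, then $b$ is prohibited given $a$. Hypotheses with untriggered bodies are dropped in the subproof. The reason is that a state may comply with a norm merely by failing to trigger it, and its parts then need not comply.

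**Lemma 1.**

(a) What is derivable under $\Delta$ is derivable under any superset of $\Delta$.

(b) If $c$ is dead under $\Delta$ and $\Delta\vdash\bigcirc(a\to c/a)$, then $a$ is dead under $\Delta$.

*Proof.* Part (a) is an induction on derivations, since $\Delta'$ grows with $\Delta$. For (b), apply (Loop) to $c$ and $a\wedge c$ to see that $a\wedge c$ is dead. Then apply it to $a\wedge c$ and $a$. ∎

**Proposition 1 (Soundness).** A model that satisfies $\Gamma$ satisfies everything derivable from $\Gamma$. If (Id) is used, the model is assumed to be plain.

The proof is in Appendix A.

### 3.3 Example

**Example 2 (The asparagus).** Let $\Gamma=\{\bigcirc(\neg f/\top),\bigcirc(f/a)\}$, where $f$ is eating with one's fingers and $a$ is being served asparagus. Under the hypothesis $(\top,\neg f)$, the context $a$ is dead. So (PE) gives $\bigcirc(\neg a/\top)$.

Horty (2014) objects to this inference, and Parent (2026) calls it the fallacy of the prohibited exception. It is not available in CL. To see this, rank $\Vert\neg f\Vert$ first and $\Vert a\wedge f\Vert$ second, disregarding $(\star)$.

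Th. 1 below shows that no code delivers the two premises without the conclusion. Hence no rewriting of the norms can secure Horty's verdicts under full meet reusable output.

## 4 Embedding into Constrained I/O Logic

### 4.1 From Codes to Models

Given a code $N$, let $\Omega$ consist of the valuations of $\mathit{At}$ together with the letters of $N$. A set $S\subseteq\Omega$ *violates* $(b,y)$ if $S\subseteq\Vert b\Vert$ and $S\not\subseteq\Vert y\Vert$. Otherwise it *obeys* the norm.

Let $V(S)$ be the set of norms in $N$ that $S$ violates, and put $S\succeq T$ iff $V(S)\subseteq V(T)$. For $out_3^+$, let $o$ be the identity. For $out_3$, put
$$o(S)=\bigcap\{\Vert y\Vert:(b,y)\in N,\ S\subseteq\Vert b\wedge y\Vert\},$$
where the empty intersection is $\Omega$.

**Proposition 2.** This is a model, and it satisfies the same obligations over $\mathit{At}$ as $N$.

*Proof.* The map $o$ is monotone, and $S\subseteq o(S)$. For $(\star)$, let $Q\succeq R$ and $R\subseteq o(S)$. Suppose that $S$ obeys $(b,y)\in N$ and $S\cup Q\subseteq\Vert b\Vert$. Then $S\subseteq\Vert y\Vert$, so $R\subseteq o(S)\subseteq\Vert y\Vert$. Thus $R$ obeys the norm, and so does $Q$. Hence $S\cup Q\subseteq\Vert y\Vert$.

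Now let $H\subseteq N$. The truth-set $S_H$ of $out_3^+(H,a)$ is obtained from $\Vert a\Vert$ by repeatedly intersecting with the heads of triggered norms. A subset of $\Vert a\Vert$ that obeys $H$ survives every step. So $S_H$ is the largest such subset, and $out(H,a)$ is consistent with $a$ iff some state included in $\Vert a\Vert$ obeys $H$. It follows that
$$\mathit{maxf}(N,a)=\{N\setminus V(S):S\in\max(a)\}.$$

Let $H=N\setminus V(S)$ with $S\in\max(a)$. Then $S\subseteq S_H$, and $V(S_H)=V(S)$ by maximality. So $S_H\in\max(a)$, and $o(S_H)$ is the truth-set of $out(H,a)$. Since $o(S)\subseteq o(S_H)$, Def. 1 and Def. 3 agree. ∎

If every norm has the form $(\top,b\to y)$, a state violates a norm iff one of its worlds does. One then recovers the ranking of worlds that Parent uses for $out_4^+$.

### 4.2 Plans

The converse direction passes through a combinatorial object.

**Definition 5 (Plan).** A *plan* is a forest, possibly of infinite depth, in which the roots form a finite list and so do the children of each vertex. Each vertex $s$ is labelled with sets $\emptyset\ne E_s\subseteq Y_s\subseteq W$. In the case of $out_3^+$ it is required that $E_s=Y_s$.

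The *predecessors* of $s$ are its proper ancestors, its earlier siblings, and the earlier siblings of its ancestors. They form a finite chain under the predecessor relation. Let $C\subseteq W$ be non-empty.

- A vertex $s$ *fits* $C$ if $E_s\subseteq C$. It *leads* $C$ if it fits $C$ and none of its predecessors does.
- The plan is *adequate* for $C$ if some root fits $C$ and, whenever $C$ meets $Y_s$, either $s$, a predecessor of $s$, or a child of $s$ fits $C$.
- $\mathrm{low}(C)$ is $Y_s$, for the first root $s$ that fits $C$.
- $\mathrm{up}(C)$ is the union of the sets $Y_{s_m}$, over all downward paths $s_0,\dots,s_m$ ($m\geq 0$) such that $s_0$ leads $C$ and every $s_i$ fits $C$.

For a code $N$, let $f_N(C)$ be the least $X\subseteq W$ such that $N$ satisfies $\bigcirc(X/C)$. The next three lemmas are proved in Appendix B. In them, $\mathcal C$ is a set of non-empty subsets of $W$.

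**Lemma 2 (Canonical plan).** Let $\Gamma$ be coherent. There is a plan, adequate for every non-empty $C$, in which $\mathrm{low}(C)$ and $\mathrm{up}(C)$ both equal the least $X$ such that $\bigcirc(X/C)$ is derivable from $\Gamma$.

**Lemma 3 (Pruning).** A plan adequate for all $C\in\mathcal C$ can be cut down to a finite one, still adequate for them, whose predecessor chains have at most $|\mathcal C|$ vertices. For $C\in\mathcal C$, this preserves $\mathrm{low}(C)$ and does not enlarge $\mathrm{up}(C)$.

**Lemma 4 (Realization).** For every plan adequate for all $C\in\mathcal C$ there is a code $N$, possibly with letters outside $\mathit{At}$, such that
$$\mathrm{low}(C)\subseteq f_N(C)\subseteq\mathrm{up}(C)\qquad\text{for all }C\in\mathcal C.$$

### 4.3 Embedding

**Theorem 1 (Representation).** Let $out$ be $out_3$ or $out_3^+$, and let $\Gamma$ be a set of obligations over the finite vocabulary $\mathit{At}$. The following are equivalent.

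(i) $\Gamma$ is the set of obligations over $\mathit{At}$ satisfied by some finite code, which may use further letters.

(ii) $\Gamma$ is the set of obligations satisfied by some model (a plain one, for $out_3^+$).

(iii) $\Gamma$ is coherent and contains every obligation derivable from it.

*Proof.* Prop. 2 shows that (i) implies (ii).

Assume (ii). Closure follows from Prop. 1. For consistent $a$, the set $\max(a)$ is non-empty by repleteness and finiteness. So $\bigcirc(\bot/a)\notin\Gamma$, and (iii) holds.

Assume (iii). Apply Lem. 4 to the plan of Lem. 2, with $\mathcal C$ the set of all non-empty subsets of $W$. The resulting code agrees with $\Gamma$ on consistent antecedents. Obligations with antecedent $\bot$ are satisfied by every code, and they are derivable by (Ax), (Can) and (And). So (i) holds. ∎

**Corollary 1 (Completeness).** An incoherent $\Gamma$ is satisfied by no code. If $\Gamma$ is coherent, an obligation over $\mathit{At}$ is derivable from $\Gamma$ iff every code satisfying $\Gamma$ satisfies it. Moreover, a single code then satisfies exactly the derivable obligations over $\mathit{At}$.

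*Proof.* By Prop. 1 and 2, a code satisfying $\Gamma$ satisfies everything derivable from it. No code satisfies $\bigcirc(\bot/a)$ for consistent $a$. The rest follows from Lem. 2 and 4. ∎

## 5 Properties

Unlike a KLM postulate, (PE) has a subproof. The first result shows that finitely many ordinary postulates cannot do its work. Here an instance of (Loop) is read as an implication from its premises to its conclusion.

**Theorem 2 (No finite basis).** Let $out$ be $out_3$ or $out_3^+$. For every $k$ there is a valid Horn formula that is not a tautological consequence of the instances of (Loop) together with all valid formulas containing at most $k$ obligations.

This excludes every finite list of postulates, Horn or not, whatever side conditions they place on Boolean formulas. The proof is in Appendix C.

**Theorem 3 (Complexity).** Let $out$ be $out_3$ or $out_3^+$. Deciding whether a Boolean combination of obligations is valid is PSPACE-complete. So is deciding whether a finite set of obligations is satisfied by some code.

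The proof is in Appendix D. The second problem is that of a legislator who knows which obligations should result and asks whether any code produces them.

Entailment in the KLM system P is coNP-complete (Lehmann and Magidor 1992). So, unless $\mathrm{NP}=\mathrm{PSPACE}$, the present logic has no faithful polynomial-time translation into system P, or into any other logic in coNP.

## 6 Related and Future Work

States labelled by sets of worlds, the loop rule, and the ordering of antecedents used in Lem. 2 are due to Kraus, Lehmann, and Magidor (1990). Prop. 2 carries the violation-set argument of Parent (2026) from worlds to states. Semantics using theories or sets of input worlds are known for unconstrained I/O logic (Bochman 2005; Ciabattoni and Rozplokhas 2023). Hansen (2005) axiomatizes the dyadic obligations arising from conflicting unconditional imperatives.

Existing proof systems and algorithms for constrained I/O logic determine the output of a *given* code (Straßer, Beirlaen, and Van De Putte 2016; Sun and Robaldo 2017; Piazza and Sabatini 2025; Steen 2026). The present paper concerns the laws that hold across all codes.

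In default logic, Marek, Treur, and Truszczyński (1997) study which families of theories are the extensions of one default theory. Zhang (2002) represents nonmonotonic consequence relations by normal defaults over information systems, without Boolean connectives. The use of auxiliary tokens to keep extensions apart already appears there. Those results concern Reiter-style extensions, which for normal defaults are the maximal members of the outfamily of $out_3^+$ (Makinson and van der Torre 2001). The full meet takes the non-maximal members into account as well.

Several cases are not covered here: infinite codes, the full join, other choices of constraint, and the operations $out_1$, $out_1^+$, $out_2$ and $out_4$. It would also be useful to know what becomes of $(\star)$ when norms are prioritized, or when a normality ordering is added as in Parent's two-tiered models.

## Appendix A. Proof of Prop. 1

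Fix a model of $\Gamma$. An *up-set* is a set $\mathcal U$ of states that contains every state at least as good as one of its members. Put $\max_{\mathcal U}(a)=\mathcal U\cap\max(a)$. Two facts are used repeatedly.

- Every member of $\mathcal U$ included in $\Vert a\Vert$ has a member of $\max_{\mathcal U}(a)$ at least as good as it.
- A state included in $\Vert a\Vert$ that is at least as good as a member of $\max_{\mathcal U}(a)$ is itself a member.

For a state $S$, define the up-set
$$\mathcal U(S)=\{Q: Q\succeq R\text{ for some state }R\subseteq o(S)\}.$$
Say that $S$ *backs* $(c,y)$ if $o(S)\subseteq\Vert y\Vert$ and every member of $\mathcal U(S)$ included in $\Vert c\Vert$ is included in $S$. An up-set $\mathcal U$ *respects* $\Delta$ if each member of $\Delta$ is backed by some $S$ with $\mathcal U\subseteq\mathcal U(S)$.

We prove the following by induction on derivations.

> If $\Delta\vdash\bigcirc(x/a)$ and $\mathcal U$ respects $\Delta$, then $o(Q)\subseteq\Vert x\Vert$ for all $Q\in\max_{\mathcal U}(a)$.

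The proposition is the case where $\Delta=\emptyset$ and $\mathcal U$ contains all states. The cases (Ax), (And) and (Id) are immediate.

**(Can).** Any $Q\in\max_{\mathcal U}(a)$ is a non-empty subset of $\Vert a\Vert\cap o(Q)$. So the premise implies that there is no such $Q$.

**(Hyp).** Let $S$ back $(c,y)$, with $\mathcal U\subseteq\mathcal U(S)$. Any $Q\in\max_{\mathcal U}(a)$ is included in $\Vert c\Vert$, hence in $S$. So $o(Q)\subseteq o(S)\subseteq\Vert y\Vert$.

**(Loop).** By the premises, every member of $\max_{\mathcal U}(a_i)$ is included in $\Vert a_{i+1}\Vert$. Given $Q\in\max_{\mathcal U}(a_n)$, we can therefore choose $Q_i\in\max_{\mathcal U}(a_i)$ with $Q_n\succeq\dots\succeq Q_0\succeq Q$. Maximality of $Q$ gives $Q\succeq Q_n\succeq Q_0$. As $Q\subseteq\Vert a_0\Vert$, we have $Q\in\max_{\mathcal U}(a_0)$, and the last premise applies.

**(PE).** Let $Q\in\max_{\mathcal U}(a_1)$. Choose $S$ to be $\subseteq$-maximal among the states with $Q\subseteq S\subseteq\Vert a_1\Vert$ and $S\succeq Q$. Then $S\in\max_{\mathcal U}(a_1)$, so $o(S)\subseteq\Vert x\Vert$.

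Every member of $\max_{\mathcal U}(a_i)$ is included in $\Vert a_i\wedge x\Vert$, hence in each $\Vert a_j\Vert$. The argument for (Loop) therefore gives $S\in\max_{\mathcal U}(a_i)$ for all $i$. We check that $\mathcal U(S)$ respects $\Delta'$.

First, $S$ backs $(a_i,x)$. Let $R\in\mathcal U(S)$ with $R\subseteq\Vert a_i\Vert$. By $(\star)$, $S\cup R\succeq S$. So $S\cup R\in\max_{\mathcal U}(a_i)$, whence $S\cup R\subseteq\Vert a_1\Vert$. The choice of $S$ gives $R\subseteq S$.

Second, let $(c,y)\in\Delta$ with $a_1\wedge x\models c$. It is backed by some $S'$ with $\mathcal U\subseteq\mathcal U(S')$. Since $S\in\mathcal U$ and $S\subseteq\Vert c\Vert$, we have $S\subseteq S'$. Hence $\mathcal U(S)\subseteq\mathcal U(S')$.

The induction hypothesis for $\Delta'\vdash\bigcirc(\bot/b)$ now shows that no member of $\mathcal U(S)$ is included in $\Vert b\Vert$. If $o(S)\cap\Vert b\Vert$ were non-empty, it would be such a member. So $o(Q)\subseteq o(S)\subseteq\Vert\neg b\Vert$. ∎

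## Appendix B. Proof of Lem. 2, 3 and 4

### Proof of Lem. 2

For each $\Delta$, let $f_\Delta(A)$ be the least $X$ with $\Delta\vdash\bigcirc(X/A)$, and put $g_\Delta(A)=A\cap f_\Delta(A)$. By (Can), $A$ is live iff $g_\Delta(A)\ne\emptyset$.

For live $A$, write $A\rightsquigarrow B$ if $g_\Delta(A)\subseteq B$. Then $B$ is live too, by Lem. 1(b). Call the strongly connected components of this graph *classes*.

By (Loop), $f_\Delta$ is constant on each class. So is $g_\Delta$, because an edge $A\rightsquigarrow B$ within a class gives $g_\Delta(A)\subseteq B\cap f_\Delta(B)=g_\Delta(B)$. Label the class of $A$ with $E=g_\Delta(A)$ and $Y=f_\Delta(A)$. With (Id), $E=Y$. The set $E$ belongs to the class, since $A\rightsquigarrow E\rightsquigarrow A$.

Let $L_\Delta$ list the classes so that, if $A\rightsquigarrow B$, the class of $B$ comes no later than that of $A$. If the class of $A$ fits $C$, then $A\rightsquigarrow C$. Hence some entry of $L_\Delta$ fits $C$ iff $C$ is live, and the first such entry is then the class of $C$.

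The roots of the plan are the entries of $L_\emptyset$. A vertex given by a class $\kappa$ in $L_\Delta$, with label $(E,Y)$, has as children fresh copies of the entries of $L_{\Delta'}$, where
$$\Delta'=\{(A,Y):A\in\kappa\}\cup\{(B,Z)\in\Delta:E\subseteq B\}.$$

**Adequacy.** Let $C$ be non-empty. By coherence some root fits $C$, and $\mathrm{low}(C)=f_\emptyset(C)$. Consider a vertex as above. We have $A\cap Y=E$ for all $A\in\kappa$. So if $C$ is dead under $\Delta'$, then (PE) shows that $Y$ is disjoint from $C$. Thus, if $C$ meets $Y$, some child fits $C$.

**The upper value.** Suppose this vertex leads $C$. It is the first entry of $L_\Delta$ to fit $C$, so $C\in\kappa$. Hence $(C,Y)\in\Delta'$, and $Y=f_\Delta(C)\subseteq f_\emptyset(C)$ by Lem. 1(a).

Now take any vertex that fits $C$ and comes from a list $L_{\Delta_1}$ with $(C,Y)\in\Delta_1$. Let $(E_1,Y_1)$ be its label. Since $E_1\subseteq C$, (Hyp) gives $Y_1=f_{\Delta_1}(E_1)\subseteq Y$, and the hypothesis $(C,Y)$ passes to its children. Induction along paths yields $\mathrm{up}(C)\subseteq f_\emptyset(C)$. The reverse inclusion holds because $\mathrm{low}(C)\subseteq\mathrm{up}(C)$. ∎

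### Proof of Lem. 3

Delete every vertex that leads no member of $\mathcal C$, together with its descendants.

Let $s$ survive, and let $C\in\mathcal C$ be fitted by a vertex $t$ which is $s$, a predecessor of $s$, or a child of $s$. Among $t$ and its predecessors, let $t'$ be the first to fit $C$. Then $t'$ leads $C$, and it is again $s$, a predecessor of $s$, or a child of $s$. Each proper ancestor of $t'$ is $s$ or an ancestor of $s$, so $t'$ survives.

This shows that the second clause of adequacy is preserved. It also shows that a surviving vertex leads $C$ after the deletion iff it did before, so $\mathrm{up}(C)$ does not grow. The first root fitting $C$ survives as well.

Distinct vertices of a predecessor chain cannot lead the same set. So chains have at most $|\mathcal C|$ vertices, and the plan is finite. ∎

### Proof of Lem. 4

By Lem. 3, assume that the plan is finite.

**Blocks.** A *block* is a sequence $\beta=(s_0,e_0,s_1,\dots,e_{m-1},s_m)$, where $s_0$ is a root, $s_{i+1}$ is a child of $s_i$, and $e_i\in E_{s_i}$. It is a copy of $s_m$ and inherits its label $(E_\beta,Y_\beta)$.

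The *points* of $\beta$ are the pairs $(\beta,w)$ with $w\in Y_\beta$. Those with $w\in E_\beta$ form $\mathrm{core}(\beta)$. The *territory* $\tau(\beta)$ consists of the points of $\beta$ and of all blocks extending $\beta$.

Add a special block $*$, with a point $(*,w)$ for every $w\in W$. Let $\Omega$ be the set of all points, where $(\beta,w)$ carries the valuation $w$. A block is identified with its set of points.

**Rows.** The *root row* lists the blocks $(s_0)$ in the order of the roots. Its *owner* is $*$, and it has no key.

For each $\beta\ne *$ and each $e\in E_\beta$ there is a further row, possibly empty. It lists the blocks $(\beta,e,s)$ in the order of the children $s$. Its owner is $\beta$, and its *key* is the point $(\beta,e)$.

**Norms.** For each row $\beta_1,\dots,\beta_n$ and each $1\le i\le n+1$, the code has a norm with

- body: all points other than the key of the row;
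- head: all points outside the owner and outside $\tau(\beta_i)\cup\dots\cup\tau(\beta_n)$.

It also has the norm $(Z,Z)$ for each union $Z$ of blocks. These last norms are never violated. All heads are unions of blocks. So, for $out_3$, $o(T)$ is exactly the union of the blocks that $T$ meets.

To turn sets of points into formulas, add enough letters to map the valuations of the enlarged vocabulary onto $\Omega$ while preserving their restriction to $\mathit{At}$. This is possible because of $*$. Read each set of points as its preimage. Taking preimages preserves intersections and preserves and reflects inclusion and emptiness. So outputs can be computed in $\Omega$, and the proof of Prop. 2 applies with $\Omega$ as the set of worlds.

**Levels.** The *level* of a state $T$ in a row $\beta_1,\dots,\beta_n$ is given by the first of these clauses that applies:

1. it is $0$ if $T$ contains the key;
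2. it is $n+1$ if $T$ meets the owner;
3. it is the largest $i$ such that $T$ meets $\tau(\beta_i)$, or $0$ if there is none.

The state $T$ violates the $i$-th norm of a row iff $i$ is at most its level there. Thus $T'\succeq T$ iff in every row the level of $T'$ is at most that of $T$.

In a row containing an initial segment of $\beta$, possibly $\beta$ itself, the level of $\mathrm{core}(\beta)$ is the position of that segment. In all other rows it is $0$. We also need:

> $(\dagger)$ If $T$ meets $\tau(\gamma)$ and has level $0$ in every row owned by $\gamma$, then $\mathrm{core}(\gamma)\subseteq T$.

Indeed, if $T$ missed $\gamma$, it would contain no key of $\gamma$ while meeting a territory in one of the rows of $\gamma$. Its level there would be positive. So $T$ meets $\gamma$, and level $0$ then forces it to contain every key of $\gamma$.

**The maximal states.** Let $C\in\mathcal C$ and $T\in\max(C)$. Walk through rows in which $T$ has positive level, beginning with the root row. In a row $\beta_1,\dots,\beta_n$, stop if the level is $n+1$. Otherwise the level is some $i\le n$, and we *select* $\beta_i$. If $T$ has positive level in some row owned by $\beta_i$, move to such a row. If not, stop.

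> $(\ddagger)$ Let $\gamma$ fit $C$ and lie in a visited row, at a position not exceeding the level of $T$ there. Then $\gamma$ lies in the last visited row, its position equals the level of $T$, and $T$ has level $0$ in all unvisited rows.

To see this, note that $\mathrm{core}(\gamma)\subseteq\Vert C\Vert$ and $\mathrm{core}(\gamma)\succeq T$. As $T$ is maximal, the two states have the same level in every row. This gives $(\ddagger)$.

Suppose the walk stops at level $n+1$. Either the last row is the root row, or $C$ meets $Y_\beta$ for its owner $\beta$. In both cases adequacy supplies a block $\gamma$ as in $(\ddagger)$. This is impossible, since no block has position $n+1$.

So the walk stops at a selected block $\beta$. By $(\dagger)$, $\mathrm{core}(\beta)\subseteq T$, so $\beta$ fits $C$. By $(\ddagger)$, $T$ has level $0$ in all unvisited rows. Each predecessor of the vertex copied by $\beta$ has a copy, other than $\beta$, in a visited row at a position not exceeding the level of $T$. By $(\ddagger)$, none of these fits $C$. Hence that vertex leads $C$.

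Next, $T\subseteq\tau(\beta)$. Consider any visited row.

- By the definition of level, $T$ misses the owner and the territories after the selected block.
- By $(\dagger)$, it misses the earlier territories, since those blocks do not fit $C$.
- It has level $0$ in the other rows of the owner, and it contains none of their keys. So it misses their territories too.

The inclusion follows by induction along the walk.

Finally, suppose $T$ meets a block $\gamma$. Then $(\dagger)$ applies to every block from $\beta$ down to $\gamma$, so all of them fit $C$. Thus $Y_\gamma\subseteq\mathrm{up}(C)$. As $o(T)$ is included in the union of the blocks met by $T$, this proves $f_N(C)\subseteq\mathrm{up}(C)$.

**The lower value.** Let $\beta$ be the first block of the root row that fits $C$. Choose $T\in\max(C)$ with $T\succeq\mathrm{core}(\beta)$. Then $T$ has level $0$ outside the root row. So its walk stops at a root that leads $C$, and this must be $\beta$. Hence $\mathrm{core}(\beta)\subseteq T$.

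It follows that $\beta\subseteq o(T)$. For $out_3$ this holds because $o(T)$ is a union of blocks, and for $out_3^+$ because $E_\beta=Y_\beta$. So $\mathrm{low}(C)\subseteq f_N(C)$. ∎

## Appendix C. Proof of Th. 2

Take $n>k$. Choose consistent formulas $K_1,\dots,K_n,B_0,\dots,B_n$ that are pairwise inconsistent and jointly exhaustive. Put $K=K_1\cup\dots\cup K_n$, and
$$A_0=W,\qquad D_0=K\cup B_0,\qquad A_j=K\cup B_j,\qquad D_j=A_j\setminus K_j\quad(1\le j\le n).$$
Consider the formula
$$\bigwedge_{j=0}^n\bigcirc(D_j/A_j)\ \to\ \bigcirc(\neg K/\top).\tag{$\rho_n$}$$

**The formula is valid.** Under the hypothesis $(\top,D_0)$, we obtain $\bigcirc(K\setminus K_j/A_j)$ for each $j\ge1$. So (Loop) applies to $A_1,\dots,A_n$ and makes all these consequents obligatory given $A_1$. They are jointly inconsistent. Hence (PE) yields $\bigcirc(\neg A_1/\top)$, and so $\bigcirc(\neg K/\top)$.

**It does not follow from the stated formulas.** Suppose it did. Finitely many of them would suffice, and we take $\mathit{At}$ to contain all the letters involved.

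The intervals $I_j=\{C:D_j\subseteq C\subseteq A_j\}$ are pairwise disjoint. For $J\subseteq\{1,\dots,n\}$, put $f_J(C)=D_j$ if $C\in I_j$ with $j\in J\cup\{0\}$, and $f_J(C)=C$ otherwise. Say that $f_J$ makes $\bigcirc(X/C)$ true if $f_J(C)\subseteq X$.

List the non-empty fixed points $E$ of $f_J$ as follows. Put $D_0$ first, and order the others by decreasing $|E\setminus K|$. Break ties by putting the sets $D_j$ with $j\in J$ first, and then by decreasing $|E|$.

For non-empty $C$, the first entry included in $C$ is $f_J(C)$. There are three cases.

- If $C\in I_0$, this is clear.
- If $C\in I_j$ with $j\in J$, every entry $E\subseteq C$ has $E\setminus K\subseteq B_j$. So $D_j$ comes first.
- Otherwise $C$ is itself an entry. A proper subset could precede it only by being some $D_j$ with $j\in J$ and $C\setminus K=B_j$. That would put $C$ in $I_j$.

It follows that $f_J$ makes every instance of (Loop) true. Along a cycle, the position of $f_J(a_i)$ in the list never increases, so it is constant.

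Now let $J$ omit just one index $i$, and fix $w_0\in K_i$. Form a plan with $E_s=Y_s$ whose roots are the above list. The children of a root $E$ are $\{w_0\}$ followed by the singletons of $E$, and they have no children. This plan is adequate for all non-empty $C$, and $\mathrm{low}(C)=f_J(C)$.

Moreover, $\mathrm{up}(C)\subseteq f_J(C)$. This is trivial if $f_J(C)=C$. Otherwise $w_0\in f_J(C)$, and a vertex leading $C$ is either the root $f_J(C)$ or a first child $\{w_0\}$. By Lem. 4, $f_J=f_N$ for some code $N$.

Finally, let $f=f_{\{1,\dots,n\}}$. For any valid formula over $\mathit{At}$ with at most $k$ obligations, there is an $i\ge1$ such that none of its antecedents lies in $I_i$. The formula has the same truth-value under $f$ as under the code obtained by omitting $i$, so $f$ makes it true. But $f$ makes $(\rho_n)$ false. This is a contradiction. ∎

## Appendix D. Proof of Th. 3

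We use the PSPACE-completeness of truth for quantified Boolean formulas (Stockmeyer and Meyer 1973), and the equality of PSPACE with alternating polynomial time (Chandra, Kozen, and Stockmeyer 1981). As PSPACE is closed under complement, it is enough to consider satisfiability.

### Upper bound

Run through the truth assignments to the obligations of the given formula that make it true. Let $\Gamma$ contain the obligations assigned true. Let $\Theta$ contain those assigned false, together with $\bigcirc(\bot/\top)$. By Cor. 1, some code realizes the assignment iff, for each $\theta\in\Theta$ separately, some code satisfies $\Gamma$ but not $\theta$.

Let $\theta=\bigcirc(X/A)$. If $A$ is inconsistent, there is no such code. Otherwise let $\mathcal C$ consist of $A$ and the consistent antecedents in $\Gamma$. By Cor. 1 and Lem. 2 and 4, such a code exists iff there is a plan, adequate for all members of $\mathcal C$, such that

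- $\mathrm{up}(C)\subseteq Z$ for each $\bigcirc(Z/C)\in\Gamma$ with $C\in\mathcal C$;
- $\mathrm{low}(A)\not\subseteq X$.

By Lem. 3, predecessor chains can be taken to have at most $|\mathcal C|$ vertices.

The labels can be made small as well. Keep in $Y_s$ one element of $E_s$, one element of $E_s\setminus C$ for each $C\in\mathcal C$ that $s$ does not fit, and one element outside $X$ if there is any. Intersect $E_s$ with the result. The fitting relation on $\mathcal C$ is unchanged, and all requirements remain satisfied.

An alternating machine starts at the first root. At each vertex it guesses the label, and whether there is a first child and a next sibling. It then branches universally to those that exist, storing the chain traversed.

Every requirement concerns a vertex and its predecessors. In particular, adequacy at $s$ is checked at the last child of $s$, or at $s$ if it has none. The conditions on roots are checked at the last root. Every branch takes polynomial time.

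### Lower bound

Consider a closed formula $Q_1p_1\dots Q_np_n\,\psi$ with $n\ge1$. Write $p^1=p$ and $p^0=\neg p$. A string $\sigma\in\{0,1\}^k$ is also read as the conjunction $p_1^{\sigma_1}\wedge\dots\wedge p_k^{\sigma_k}$. It is *winning* if $Q_{k+1}p_{k+1}\dots Q_np_n\,\psi$ is true under it, and *losing* otherwise.

Over new letters, choose consistent and pairwise inconsistent *tags*:

- one tag $d_n$;
- tags $u_k^i$ and $v_k^i$, for $1\le k\le n$ and $i\in\{0,1\}$;
- a tag $t_k$ for each existential $Q_k$.

For universal $Q_k$ put $t_k=\bot$. Let $r$ be one more letter. Define the following disjunctions of tags, written without repetitions:
$$c_k^i=t_k\vee u_k^i\vee d_k,\qquad e_k=t_k\vee v_k^0\vee v_k^1,\qquad d_{k-1}=c_k^0\vee c_k^1\vee e_k.$$
Let $\Gamma$ contain $\bigcirc(\psi/d_n)$ and, for all $k$ and all $i,j\in\{0,1\}$:

1. $\bigcirc(d_k\to p_k^i\ /\ c_k^i)$;
2. $\bigcirc(d_k\ /\ d_k\vee(u_k^i\wedge r^j))$;
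3. $\bigcirc(c_k^i\ /\ c_k^i\vee(v_k^i\wedge r^j))$;
4. $\bigcirc(\neg t_k\ /\ e_k)$.

These antecedents are said to have *stage* $k$, and $d_n$ has stage $n$. The set $\Gamma$ is computable in polynomial time. We show that it is satisfiable iff the empty string is winning.

**The losing case.** For $\sigma$ of length $k$, put
$$\Delta_\sigma=\{(c_l^{\sigma_l},\ d_l\to p_l^{\sigma_l}):1\le l\le k\}.$$
We prove by downward induction on $k$ that, if $\sigma$ is losing, then $d_k$ is dead under $\Delta_\sigma$. For $k=n$ this follows from (Hyp), $\bigcirc(\psi/d_n)$ and (Can).

Let $\sigma$ be losing, of length $k-1$. Every body in $\Delta_\sigma$ is entailed by $d_{k-1}$. So the applications of (PE) below retain all of $\Delta_\sigma$.

Suppose that $d_k$ is dead under $\Delta_{\sigma i}$. By Lem. 1(b), so are the antecedents in (2). Applying (PE) to (1) then gives
$$\Delta_\sigma\vdash\bigcirc(c_k^i\to t_k\ /\ c_k^i).\tag{$*_i$}$$
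We claim that both $c_k^0$ and $c_k^1$ are dead under $\Delta_\sigma$.

*Case 1: $Q_k$ is universal.* Some $\sigma i$ is losing, so $(*_i)$ holds. As $t_k=\bot$, $c_k^i$ is dead under $\Delta_\sigma$. By Lem. 1, $d_k$ is dead under $\Delta_\sigma$ and under all its supersets. Hence $(*_{1-i})$ holds too, and $c_k^{1-i}$ is dead.

*Case 2: $Q_k$ is existential.* Both $(*_0)$ and $(*_1)$ hold. Under $\Delta_\sigma\cup\{(e_k,\neg t_k)\}$, the formula $t_k$ is dead by (Hyp) and (Can). By Lem. 1, so are $c_k^0$, $c_k^1$ and the antecedents in (3). These antecedents jointly cover $e_k$. Applying (PE) to (4), and then (Can), shows that $e_k$ is dead under $\Delta_\sigma$. Since $t_k\models e_k$, the claim follows from $(*_0)$, $(*_1)$ and Lem. 1(b).

In both cases the antecedents in (3) are therefore dead under $\Delta_\sigma$. They jointly cover $d_{k-1}$. Applying (PE) to $\bigcirc(\top/d_{k-1})$, and then (Can), completes the induction.

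If the empty string is losing, then $d_0$ is dead under $\emptyset$. So $\Gamma$ is incoherent, and no code satisfies it.

**The winning case.** We build a plan with $E_s=Y_s$. For $\sigma$ of length $k-1$, with $\sigma$ and $\sigma j$ winning, the list $L(\sigma,j)$ begins with the following vertices of stage $k$, in this order.

| Vertex | Label | Children |
|---|---|---|
| $v$-vertex | $v_k^j\wedge\sigma$ | a single $u^j$-vertex, as in the next line |
| $u^i$-vertex, for each winning $\sigma i$ | $(u_k^i\vee(d_k\wedge p_k^i))\wedge\sigma$ | $L(\sigma,i)$ |
| $t$-vertex, if $Q_k$ is existential | $t_k\wedge\sigma$ | none |
| $d$-vertex | $d_k\wedge\sigma\wedge p_k^j$ | $L(\sigma,j)$ |

If $k<n$, the list continues with $L(\sigma j,j')$, for some $j'$ such that $\sigma jj'$ is winning. The roots form such a list for the empty string.

Among the antecedents of stage $k$, the vertices of stage $k$ fit exactly the following.

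- The $v$-vertex fits $e_k$.
- The $u^i$-vertex fits those in (1) and (3) with index $i$.
- The $t$-vertex fits $e_k$ and all those in (1) and (3).
- The $d$-vertex fits all but $e_k$.

Here we use that each label contains valuations with both values of $r$.

No vertex fits an antecedent of a later stage. For the $d$-vertex, this is because its label meets $v_{k+1}^0$, $v_{k+1}^1$ and $d_{k+1}$. The other labels are not included in $d_k$. On the other hand, by construction, every antecedent of an earlier stage is fitted by a predecessor. So an antecedent can be led only by a vertex of its own stage.

The plan is adequate for all the antecedents. The root list contains a vertex fitting each of them, and antecedents of earlier stages have just been dealt with. The children of a $u^i$-vertex or a $d$-vertex take care of all stages from $k$ on. Among the antecedents of those stages, a $t$-vertex fits every one that it meets. A $v$-vertex meets only $e_k$, which it fits, and the antecedents in (3) with index $j$, which its child fits.

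It remains to bound the upper values.

- **The antecedent $e_k$.** It is led only by $v$-vertices, whose children do not fit it. So $\mathrm{up}(e_k)\models\neg t_k$.
- **The antecedents in (1) and (3) with index $i$.** These are led only by $u^i$-vertices and $t$-vertices, since one of these precedes each $d$-vertex. A $t$-vertex has no children. A fitting path from a $u^i$-vertex contains only $u^i$-vertices, $t$-vertices, and vertices whose labels entail $d_k\wedge p_k^i$. So the upper value entails $c_k^i\wedge(d_k\to p_k^i)$.
- **The antecedents in (2).** The only vertices fitting these are $d$-vertices of stage $k$ and vertices of later stages. Their labels entail $d_k$.
- **The antecedent $d_n$.** It is fitted only by $d$-vertices of stage $n$. Their labels entail $\psi$, because their strings are winning.

By Lem. 4, some code satisfies $\Gamma$. Both cases apply to $out_3$ and to $out_3^+$. ∎
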